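# Exact minimal displacement of generalized Lipschitzian mappings and residuals of extended general mixed variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how nearly a fixed point equation in Hilbert space can be solved when the contraction condition holds only up to an additive error. If $F$ maps a nonempty closed convex set into itself and $\|Fx-Fy\|\le L(\|x-y\|+M)$ with $L<1$, then

$$\inf_x\|x-Fx\|\le \frac M2\sqrt{L\log\frac{1+L}{1-L}},$$

and an explicit mapping gives equality in every infinite-dimensional Hilbert space. This is a case of an integral inequality, expressed through a concave gauge, for arbitrary self-mappings of bounded closed convex sets. The inequality also holds for continuous mappings controlled only by the Hausdorff measure of noncompactness. In infinite dimensions, and for gauges of slope less than one at infinity, its metric form is attained whenever the gauge has a log-convex derivative, and its noncompactness form is attained whenever the gauge vanishes at zero. We deduce the exact displacement constant for Hölder mappings and, under a contraction-type condition, the exact worst-case residual of extended general mixed variational inequalities with generalized Lipschitzian data.

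**Keywords** Variational inequalities · Generalized Lipschitzian mappings · Nearly uniformly Lipschitzian mappings · Minimal displacement · Measure of noncompactness · Resolvent equations

**Mathematics Subject Classification (2020)** Primary 47H10; Secondary 47H08 · 47H09 · 47J20

## 1 Introduction

Since the work of Stampacchia [18], a standard way to solve a variational inequality has been to rewrite it as a fixed point equation for a contraction. Balooee and Cho [2] applied this method to a mixed variational inequality with three operators $T,g,h$, through the equation

$$h(u)=J_\varphi^\rho(g(u)-\rho T(u)).$$

Their existence theorem requires Lipschitz continuous data. The same paper also discusses two classes defined by a Lipschitz condition with an additive error, namely the generalized $(L,M)$-Lipschitzian and the nearly uniformly Lipschitzian mappings of Sahu [16]. A mapping of the second kind enters their algorithms, but it is assumed to fix the solution. Thus the additive error never affects solvability. It is natural to ask what happens when it does: *if the mapping in the equation is only generalized $(L,M)$-Lipschitzian with $L<1$, what is the smallest residual that can be guaranteed?*

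In finite dimensions this belongs to the approximate fixed point theory of discontinuous mappings, see Klee [13] and Cromme and Diener [7]. The closest result is due to Phu [15], who calls such mappings roughly contractive. In $n$-dimensional Euclidean space his theorem gives the residual $LM\sqrt{n/(2n+2)}$, which is less than $LM/\sqrt2$. Without a restriction on the dimension, Picard iteration gives $LM/(1-L)$.

In infinite dimensions the question is related to the minimal displacement problem of Goebel [10]. He proved that a $k$-Lipschitzian self-mapping of a ball of radius $R$, with $k\ge1$, has minimal displacement at most $R(1-1/k)$, and that this bound is not optimal in Hilbert space for $k>1$. Lin and Sternfeld [14] showed that positive displacement occurs on every noncompact bounded closed convex set. Furi and Martelli [9] treated mappings which are Lipschitzian for a measure of noncompactness. Kirk [12] began the study of Hölder mappings, and Barroso [3] showed that they can have positive displacement in every infinite-dimensional Banach space. Iterative methods for expansive Lipschitzian mappings are studied in [4,8]. We know of no published exact value in infinite-dimensional Hilbert space for either the generalized Lipschitzian or the Hölder class.

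In this paper we find both values. They follow from the inequality

$$\inf_{x\in C}\|x-Fx\|^2\le\frac12\int_1^\infty\sup_{x,y\in C}\big(\|Fx-Fy\|^2-k^2\|x-y\|^2\big)\frac{dk}{k^2},\tag{1.1}$$

which we prove for every self-mapping $F$, continuous or not, of a nonempty bounded closed convex subset $C$ of a Hilbert space. The same proof gives a version for continuous mappings in which distances are replaced by the Hausdorff measure of noncompactness. We then construct one family of mappings which gives equality for large classes of gauges in both versions, and apply the results to the problems of [2].

The upper bound uses Galerkin approximation with Brouwer's theorem, as in monotone operator theory [6], and the familiar device of convexifying a discontinuous mapping (compare [7]). Its main step is to solve a Galerkin equation with a different multiplier on each of many blocks, and to send the blocks to infinity one after another. This step was suggested by recursive regularization [1] and by the orthogonal increments in Subag's construction for spherical spin glasses [19]. The extremal mapping is a shift in the tradition of Kakutani [11], whose nonlinear weights were suggested by Schoenberg's embeddings [17]. No result of [1,11,17,19] is used in the proofs.

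## 2 Formulations and preliminary facts

Let $\mathcal H$ be a real Hilbert space. We write $P_C$ for the metric projection onto a nonempty closed convex set $C$, $B_R$ for the closed ball of radius $R$ about the origin, and $t_+=\max\{t,0\}$. The *minimal displacement* of $F:C\to C$ is

$$d(F)=\inf_{x\in C}\|x-Fx\|.$$

Let $T,g,h:\mathcal H\to\mathcal H$, let $\rho>0$, and let $\varphi$ be proper, convex and lower semicontinuous. The resolvent $J_\varphi^\rho=(I+\rho\partial\varphi)^{-1}$ is everywhere defined and nonexpansive [5]. We consider the problem of finding $u$ with

$$h(u)=J_\varphi^\rho(g(u)-\rho T(u)),\tag{2.1}$$

or equivalently

$$\langle\rho T(u)+h(u)-g(u),v-h(u)\rangle\ge\rho\varphi(h(u))-\rho\varphi(v),\quad\forall v\in\mathcal H.$$

In [2] the inequality is written with $\varphi(u)$ and with test points $g(v)$. We work with (2.1), which is the form used in the proofs there. If $h$ is bijective, the associated resolvent equation is

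$$z=(g-\rho T)h^{-1}J_\varphi^\rho z.\tag{2.2}$$

**Definition 2.1** [16] Let $L>0$ and $M\ge0$.

(a) A mapping $F$ is *generalized $(L,M)$-Lipschitzian* if $\|Fx-Fy\|\le L(\|x-y\|+M)$ for all $x,y$.

(b) A self-mapping $S$ is *nearly uniformly $L$-Lipschitzian* with a nonnegative null sequence $\{b_n\}$ if $S^n$ is generalized $(L,b_n)$-Lipschitzian for every $n\ge1$.

The Hausdorff measure of noncompactness $\chi(A)$ of a bounded set $A$ is the infimum of the radii $r$ for which finitely many balls of radius $r$ cover $A$. A nonexpansive mapping of $\mathcal H$ does not increase $\chi$. In particular, $\chi(A)$ may be computed in any closed subspace containing $A$. We need two standard formulas:

$$x^l\rightharpoonup x^*,\quad \|x^l-x^*\|^2\to s\quad\Longrightarrow\quad\chi(\{x^l:l\ge1\})^2=s,\tag{2.3}$$

$$\chi(A)^2=\lim_{n\to\infty}\sup_{x\in A}\sum_{i\ge n}x_i^2\quad\text{for bounded }A\subset\ell^2.\tag{2.4}$$

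The first follows from $\|x^l-v\|^2\to s+\|x^*-v\|^2$ for each centre $v$. The second holds because bounded finite-dimensional sets are precompact and the tails of finitely many centres tend to zero.

**Definition 2.2** A *gauge* is a continuous, nondecreasing, concave function $\Phi:[0,\infty)\to[0,\infty)$. We allow $\Phi(0)>0$. A mapping $F:C\to\mathcal H$ is called:

(a) *$\Phi$-Lipschitzian* if

$$\tfrac12\|Fx-Fy\|^2\le\Phi\big(\tfrac12\|x-y\|^2\big),\quad\forall x,y\in C;$$

(b) *$\Phi$-set-Lipschitzian* if it is continuous, is bounded on bounded sets, and satisfies

$$\chi(F(A))^2\le\Phi(\chi(A)^2)\quad\text{for all bounded }A\subset C.$$

We denote by $\Phi'$ the right derivative on $(0,\infty)$ and by $\Phi'(\infty)$ its limit at infinity. We say that $\Phi'$ is *log-convex* if

$$\Phi'(s)\Phi'(t)\ge\Phi'\Big(\frac{s+t}2\Big)^2,\quad\forall s,t>0.\tag{2.5}$$

Nonnegative multiples of constants, negative powers and decreasing exponentials have this property. By the Cauchy–Schwarz inequality, it is preserved under addition.

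To a gauge we attach the possibly infinite quantities

$$\Phi^*(k)=\sup_{s\ge0}\big(\Phi(s)-k^2s\big),\qquad D(\Phi)=\Phi(0)+\int_0^\infty\big(\sqrt{\Phi'(s)}-1\big)_+^2\,ds.$$

Note that $\Phi^*(k)<\infty$ if $k^2>\Phi'(\infty)$.

**Lemma 2.3** *For every gauge,*

$$\Phi^*(k)=\Phi(0)+\int_0^\infty(\Phi'(s)-k^2)_+\,ds,\tag{2.6}$$

$$D(\Phi)=\int_0^1\Phi^*(1/\tau)\,d\tau=\int_1^\infty\Phi^*(k)\frac{dk}{k^2}.\tag{2.7}$$

*Proof* We have $\Phi(s)-k^2s=\Phi(0)+\int_0^s(\Phi'-k^2)$, and the integrand is nonincreasing. This gives (2.6). Direct integration shows that

$$\int_0^1(\nu^2-\tau^{-2})_+\,d\tau=(\nu-1)_+^2,\quad\forall\nu\ge0.\tag{2.8}$$

Now (2.7) follows from (2.6), (2.8) and Tonelli's theorem. ∎

## 3 Existence of approximate fixed points

This section proves the upper bound. The following lemma contains the multilevel Galerkin argument.

**Lemma 3.1** *Let $C\subset\mathcal H$ be nonempty, bounded, closed and convex, and let $F:C\to C$ be either $\Phi$-Lipschitzian or $\Phi$-set-Lipschitzian. Given $1=k_0<k_1<\dots<k_m$, there are numbers $\bar r,\bar a_0,\dots,\bar a_m\ge0$ such that*

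$$d(F)^2\le\bar r+\sum_{i=0}^m(k_i-1)^2\bar a_i\tag{3.1}$$

*and*

$$\bar r+\sum_{i=0}^m(k_i^2-k_j^2)_+\,\bar a_i\le\Phi^*(k_j),\quad j=0,\dots,m.\tag{3.2}$$

*Proof* **Step 1: reductions.** By adding an orthogonal summand, we may assume that $\mathcal H$ is infinite-dimensional. The mapping $G=FP_C:\mathcal H\to C$ satisfies the same hypothesis as $F$. Since $Gz\in C$,

$$d(F)\le\|P_Cz-Gz\|\le\|z-Gz\|,\quad\forall z\in\mathcal H.\tag{3.3}$$

Choose $R>0$ with $C\subset B_R$.

Let $Z$ be the smallest set which contains a fixed orthonormal sequence and is closed under $G$ and under rational linear combinations. Then $Z$ is countable and its closure $E$ is a separable infinite-dimensional subspace. If $G$ is continuous, then $G(E)\subset E$. Fix an orthonormal basis $\{e_l\}$ of $E$. Let $P_n$ be the orthogonal projection onto the span of $e_1,\dots,e_n$, with $P_0=0$, and put $K_n=B_R\cap P_nE$.

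For $n\ge1$ and $x\in K_n$ we define a finitely supported probability measure $\mu_{n,x}$. In the set-Lipschitzian case, let $\mu_{n,x}=\delta_x$. In the Lipschitzian case, cover the compact set $K_n$ by finitely many open balls of radius $1/n$ with centres $z_l\in Z$. Take a subordinate continuous partition of unity $\{\lambda_l\}$ and put $\mu_{n,x}=\sum_l\lambda_l(x)\delta_{z_l}$. In both cases $\mu_{n,x}$ is supported within distance $1/n$ of $x$, and $x\mapsto\int G\,d\mu_{n,x}$ is a continuous mapping of $K_n$ into $E\cap B_R$.

**Step 2: a Galerkin equation with several multipliers.** For a tuple $\mathbf n$ of positive integers $n_0<\dots<n_m$, put $Q_i=P_{n_i}-P_{n_{i-1}}$, where $n_{-1}=0$. The operator $\sum_ik_i^{-1}Q_i$ has norm at most one. By Brouwer's theorem, we can choose $x=x(\mathbf n)\in K_{n_m}$ such that

$$x=\sum_{i=0}^mk_i^{-1}Q_iy,\qquad\text{where}\quad y=\int G\,d\mu,\quad\mu=\mu_{n_m,x}.$$

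Thus

$$Q_iy=k_iQ_ix,\quad i=0,\dots,m.\tag{3.4}$$

Define the following bounded functions of $\mathbf n$:

$$q=\int\|Gz\|^2\,d\mu(z),\qquad a_i=\|Q_ix\|^2,\qquad r=q-\sum_ik_i^2a_i.$$

We have $r=q-\|P_{n_m}y\|^2\ge0$. By (3.4),

$$\int\|Gz-x\|^2\,d\mu(z)=q-2\sum_ik_ia_i+\sum_ia_i=r+\sum_i(k_i-1)^2a_i.$$

Applying (3.3) at a point of the support of $\mu$ where the integrand is smallest, we get

$$d(F)\le\frac1{n_m}+\Big(r+\sum_i(k_i-1)^2a_i\Big)^{1/2}.\tag{3.5}$$

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$ and write

$$\operatorname{Lim}_j=\lim_{n_j\to\mathcal U}\ \lim_{n_{j+1}\to\mathcal U}\cdots\lim_{n_m\to\mathcal U},$$

where the rightmost limit is taken first. These operations are defined on bounded functions of increasing tuples. They preserve inequalities and commute with continuous functions of finitely many bounded quantities. Put $\bar r=\operatorname{Lim}_0r$ and $\bar a_i=\operatorname{Lim}_0a_i$. Then (3.5) gives (3.1).

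**Step 3: the loss of norm at level $j$.** Fix $j$ and $n_0,\dots,n_{j-1}$. Define $x^*,y^*\in E$ by

$$\langle x^*,v\rangle=\operatorname{Lim}_j\langle x,v\rangle,\qquad\langle y^*,v\rangle=\operatorname{Lim}_j\langle y,v\rangle,\quad\forall v\in E,$$

and consider the nonnegative numbers

$$s=\operatorname{Lim}_j\|x\|^2-\|x^*\|^2,\qquad\sigma=\operatorname{Lim}_jq-\|y^*\|^2.$$

We claim that

$$\sigma\le\Phi(s).\tag{3.6}$$

Suppose first that $G$ is $\Phi$-Lipschitzian. Take a second tuple $\mathbf n'$ with the same first $j$ entries, and mark its quantities with primes. Then

$$\begin{aligned}\frac{q+q'}2-\langle y,y'\rangle&=\frac12\iint\|Gz-Gz'\|^2\,d\mu(z)\,d\mu'(z')\\&\le\Phi\Big(\frac12\Big(\|x-x'\|+\frac1{n_m}+\frac1{n_m'}\Big)^2\Big).\end{aligned}$$

Apply $\operatorname{Lim}_j$ in $\mathbf n'$ and then in $\mathbf n$. The left side tends to $\sigma$ and $\frac12\|x-x'\|^2$ tends to $s$, which proves (3.6).

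Suppose next that $G$ is $\Phi$-set-Lipschitzian, so that $y=Gx$ and $q=\|y\|^2$. The weak topology of $E\cap B_R$ is metrizable. Hence the iterated limit of $(x,y,\|x\|^2,\|y\|^2)$, with the weak topology in the first two entries, is also the limit along an ordinary sequence of tuples. Along that sequence,

$$x^l\rightharpoonup x^*,\quad Gx^l\rightharpoonup y^*,\quad\|x^l-x^*\|^2\to s,\quad\|Gx^l-y^*\|^2\to\sigma.$$

Now (2.3) and the hypothesis for $A=\{x^l:l\ge1\}$ give (3.6).

**Step 4: cancellation of the first blocks.** By definition,

$$q-k_j^2\|x\|^2=r+\sum_{i=0}^m(k_i^2-k_j^2)a_i.\tag{3.7}$$

For $i<j$ the projection $Q_i$ is fixed and has finite rank. Therefore $Q_iy^*=k_iQ_ix^*$ and $\|Q_ix^*\|^2=\operatorname{Lim}_ja_i$.

For fixed $l>n_{j-1}$, equation (3.4) gives $\langle y,e_l\rangle=k_j\langle x,e_l\rangle$ as soon as $n_j\ge l$. Hence $\langle y^*,e_l\rangle=k_j\langle x^*,e_l\rangle$ for every $l>n_{j-1}$. By Parseval's identity,

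$$\|y^*\|^2-k_j^2\|x^*\|^2=\sum_{i<j}(k_i^2-k_j^2)\operatorname{Lim}_ja_i.\tag{3.8}$$

Apply $\operatorname{Lim}_j$ to (3.7), subtract (3.8) and use (3.6). The result is

$$\operatorname{Lim}_j\Big(r+\sum_{i>j}(k_i^2-k_j^2)a_i\Big)=\sigma-k_j^2s\le\Phi^*(k_j).$$

Taking the remaining limits in $n_{j-1},\dots,n_0$ proves (3.2). ∎

**Theorem 3.2** *Let $C\subset\mathcal H$ be nonempty, closed and convex, let $\Phi$ be a gauge, and let $F:C\to C$. Assume one of the following:*

(a) *$F$ is $\Phi$-Lipschitzian, and either $C$ is bounded or $\Phi'(\infty)<1$;*

(b) *$F$ is $\Phi$-set-Lipschitzian and $C$ is bounded.*

*Then*

$$d(F)^2\le D(\Phi)=\Phi(0)+\int_0^\infty\big(\sqrt{\Phi'(s)}-1\big)_+^2\,ds.\tag{3.9}$$

*Proof* Let $C$ be bounded. Replacing $\Phi$ by $\min\{\Phi,(\operatorname{diam}C)^2\}$ preserves the hypothesis and, by (2.7), does not increase $D(\Phi)$. So we may assume that $\Phi^*$ is bounded.

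Apply Lemma 3.1 with $k_j=N/(N-j)$ for $j=0,\dots,N-1$. The integrand in (2.8) is nondecreasing in $\tau$, so

$$\frac1N\sum_{j=0}^{N-1}(k_i^2-k_j^2)_+\ge(k_i-1)^2.$$

Averaging (3.2) over $j$ and using (3.1), we obtain

$$d(F)^2\le\frac1N\sum_{j=0}^{N-1}\Phi^*(k_j).$$

The right side is a Riemann sum of the bounded monotone function $\tau\mapsto\Phi^*(1/\tau)$ on $(0,1]$. By (2.7), it tends to $D(\Phi)$.

In the remaining case of (a), choose $k\in(0,1)$ with $\Phi^*(k)<\infty$. Then

$$\|Fx-Fy\|\le k\|x-y\|+\sqrt{2\Phi^*(k)}.$$

Thus the intersection of $C$ with a sufficiently large closed ball about a point of $C$ is invariant under $F$, and the bounded case applies. ∎

**Corollary 3.3** *Inequality* (1.1) *holds for every self-mapping $F$ of a nonempty bounded closed convex set $C\subset\mathcal H$.*

*Proof* For $k\ge0$, let $\Delta(k)$ be the supremum in (1.1). It is finite and nonnegative. The function $\Phi(s)=\inf_{k\ge0}\big(\frac12\Delta(k)+k^2s\big)$ is concave, nondecreasing and upper semicontinuous, hence a gauge. The mapping $F$ is $\Phi$-Lipschitzian and $\Phi^*\le\frac12\Delta$. Apply Theorem 3.2 and (2.7). ∎

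*Remark 3.4* For $\Phi(s)=s$, Theorem 3.2 recovers the existence of approximate fixed points on bounded closed convex sets for nonexpansive mappings and for continuous mappings which do not increase $\chi$. For $C=B_R$, $k\ge1$ and $\Phi(s)=\min\{k^2s,R^2\}$, part (b) gives the classical bound $R(1-1/k)$, compare [9,10].

## 4 Extremal mappings

In this section $\Phi$ is a gauge with $\Phi'(\infty)<1$. Put $\Psi=\Phi-\Phi(0)$, and define $c\ge0$ by

$$c^2=\Phi^*(1)-\Phi(0)=\int_0^\infty(\Phi'(s)-1)_+\,ds<\infty.$$

For $x=(x_1,x_2,\dots)\in\ell^2$, write $s_n=\sum_{i\ge n}x_i^2$ and define

$$Vx=\Big(c,\ \sqrt{\Phi(s_1)-\Phi(s_2)},\ \sqrt{\Phi(s_2)-\Phi(s_3)},\ \dots\Big).\tag{4.1}$$

By telescoping,

$$\|Vx\|^2=c^2+\Psi(\|x\|^2),\qquad\sum_{i\ge n+1}(Vx)_i^2=\Psi(s_n).\tag{4.2}$$

We first estimate the displacement of $V$ and then its modulus of continuity.

**Lemma 4.1** *For every $x\in\ell^2$, we have $\|x-Vx\|^2\ge D(\Phi)-\Phi(0)$.*

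*Proof* Let $w=\max\{1,\sqrt{\Phi'}\}$. This function is nonincreasing, and

$$c^2=\int_0^\infty(w^2-1)\,ds,\qquad D(\Phi)-\Phi(0)=\int_0^\infty(w-1)^2\,ds.$$

For real $a,b$ and $\lambda\ge1$,

$$(b-a)^2\ge(1-1/\lambda)b^2-(\lambda-1)a^2,\tag{4.3}$$

since the difference of the two sides is $(b-\lambda a)^2/\lambda$. We apply (4.3) with $a=x_n$, $b=(Vx)_n$ and $\lambda=w_n:=w(s_n)$. If $s_n=0$, then $x_n=0$, and we put $w_n=\infty$ with the conventions $1/\infty=0$ and $\infty\cdot0=0$.

On the interval $(s_{n+1},s_n)$ we have $w_n\le w\le w_{n+1}$. In particular,

$$\sum_n(w_n-1)x_n^2\le\int_0^{s_1}(w-1)\,ds<\infty.$$

We may therefore sum the inequalities and regroup their terms:

$$\begin{aligned}\|x-Vx\|^2&\ge\Big(1-\frac1{w_1}\Big)c^2+\sum_{n\ge1}\int_{s_{n+1}}^{s_n}\Big[\Big(1-\frac1{w_{n+1}}\Big)\Phi'-(w_n-1)\Big]ds\\&\ge\Big(1-\frac1{w_1}\Big)c^2+\int_0^{s_1}\Big[\Big(1-\frac1w\Big)\Phi'-(w-1)\Big]ds\\&=\Big(1-\frac1{w_1}\Big)c^2+\int_0^{s_1}(w-1)^2\,ds.\end{aligned}$$

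For $s>s_1$ we have $w\le w_1$, and so

$$(w-1)^2=(1-1/w)\,w(w-1)\le(1-1/w_1)(w^2-1).$$

Hence $(1-1/w_1)c^2\ge\int_{s_1}^\infty(w-1)^2\,ds$, and the lemma follows. ∎

**Lemma 4.2** *The mapping $V$ is $\Psi$-set-Lipschitzian. If $\Phi'$ is log-convex, then $V$ is also $\Psi$-Lipschitzian.*

*Proof* The coordinates and the norm of $Vx$ depend continuously on $x$, so $V$ is continuous. By (4.2) and (2.4), it is bounded on bounded sets and $\chi(V(A))^2=\Psi(\chi(A)^2)$.

Now assume (2.5). Replacing the coordinates of $x$ and $y$ by their absolute values leaves $Vx,Vy$ unchanged and does not increase $\|x-y\|$. Thus we may assume that all coordinates are nonnegative. Define step functions on $[1,\infty)$ by $a(\tau)=x_n$ and $b(\tau)=y_n$ for $n\le\tau<n+1$. Put

$$s(\tau)=\int_\tau^\infty a^2,\qquad t(\tau)=\int_\tau^\infty b^2,\qquad p=\frac{s+t}2,\qquad u(\tau)=\frac12\int_\tau^\infty(a-b)^2.$$

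Since $ab\ge0$, we have $u\le p$. Below, an integrand is read as zero wherever its step function factor vanishes. Elsewhere the arguments of $\Phi'$ are positive.

A change of variable gives $(Vx)_{n+1}^2=\int_n^{n+1}\Phi'(s)a^2\,d\tau$, and similarly for $y$. By the Cauchy–Schwarz inequality and (2.5),

$$(Vx)_{n+1}(Vy)_{n+1}\ge\int_n^{n+1}\sqrt{\Phi'(s)\Phi'(t)}\,ab\,d\tau\ge\int_n^{n+1}\Phi'(p)\,ab\,d\tau.$$

Write $ab=\frac12(a^2+b^2)-\frac12(a-b)^2$ and use $\Phi'(p)\le\Phi'(u)$. Summation gives

$$\begin{aligned}\sum_{n\ge1}(Vx)_{n+1}(Vy)_{n+1}&\ge\int_1^\infty\Phi'(p)\frac{a^2+b^2}2\,d\tau-\int_1^\infty\Phi'(u)\frac{(a-b)^2}2\,d\tau\\&=\Psi(p(1))-\Psi(u(1)).\end{aligned}$$

Together with (4.2) and the concavity of $\Psi$, this yields

$$\tfrac12\|Vx-Vy\|^2\le\frac{\Psi(s(1))+\Psi(t(1))}2-\Psi(p(1))+\Psi(u(1))\le\Psi(u(1)).$$

Finally, $u(1)=\frac12\|x-y\|^2$. ∎

**Theorem 4.3** *Let $\mathcal H$ be infinite-dimensional and let $\Phi$ be a gauge with $\Phi'(\infty)<1$. There is a mapping $F:\mathcal H\to\mathcal H$ with $\|z-Fz\|^2\ge D(\Phi)$ for all $z$, which maps $B_R$ into itself whenever*

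$$\Phi^*(1)-\Phi(0)+\Phi(R^2)\le R^2,\tag{4.4}$$

*and hence for all large $R$. Moreover:*

(a) *if $\Phi'$ is log-convex, then $F$ is $\Phi$-Lipschitzian;*

(b) *if $\Phi(0)=0$, then $F$ is $\Phi$-set-Lipschitzian.*

*In either case, equality holds in* (3.9) *for $F$ and for its restriction to each ball satisfying* (4.4).

*Proof* Put $\beta=\sqrt{\Phi(0)}$. For $y\in\ell^2$, let $n(y)$ be the least $n$ with $2\beta y_n\le\|y\|^2$. It exists trivially for $y=0$, and otherwise because $y_n\to0$. Define $Wy=\beta e_{n(y)}$, where $\{e_n\}$ is the unit vector basis. Then

$$\|y-Wy\|^2\ge\Phi(0),\qquad\tfrac12\|Wy-Wy'\|^2\le\Phi(0).$$

Write $\mathcal H=\ell^2\oplus\ell^2\oplus\mathcal H_0$ and set $F(x,y,v)=(Vx,Wy,0)$.

Lemma 4.1 gives the lower bound for the displacement. By (4.2), $\|Fz\|^2\le c^2+\Phi(\|z\|^2)$, which gives the invariance of $B_R$. Lemma 4.2 gives (a). It also gives (b), because $W=0$ when $\Phi(0)=0$. Theorem 3.2, applied on $B_R$, supplies the reverse inequality. ∎

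The extremal mapping is discontinuous when $\Phi(0)>0$. The next statement shows that imposing continuity does not improve the constant.

**Corollary 4.4** *Let $\mathcal H$ be infinite-dimensional, let $\Phi'$ be log-convex and let $\Phi'(\infty)<1$. The supremum of $d(F)^2$ over the mappings $F:\mathcal H\to\mathcal H$ which are both $\Phi$-Lipschitzian and Lipschitz continuous is $D(\Phi)$.*

*Proof* For $\eta>0$, consider the gauge

$$\Phi_\eta(s)=\Phi(s+\eta)-\Phi(\eta)+\Phi(0)(1-e^{-s/\eta}).$$

It vanishes at zero, and its derivative is bounded, log-convex and has limit $\Phi'(\infty)$. Its extremal mapping is therefore Lipschitz continuous. By concavity $\Phi_\eta\le\Phi$, and $\Phi_\eta(s)\to\Phi(s)$ for each $s>0$ as $\eta\to0$. Hence $\Phi_\eta^*(k)\to\Phi^*(k)$ for $k\ge1$. Dominated convergence in (2.7) gives $D(\Phi_\eta)\to D(\Phi)$. ∎

## 5 Generalized Lipschitzian and Hölder mappings

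We now evaluate $D(\Phi)$ for the classes discussed in the introduction. For $0<L<1$, put

$$\gamma(L)=\frac12\sqrt{L\log\frac{1+L}{1-L}}.$$

**Theorem 5.1** *Let $0<L<1$ and $M\ge0$. Every generalized $(L,M)$-Lipschitzian self-mapping $F$ of a nonempty closed convex subset of $\mathcal H$ satisfies*

$$d(F)\le M\gamma(L).$$

*If $\mathcal H$ is infinite-dimensional, equality is attained on $\mathcal H$ and on every sufficiently large closed ball.*

*Proof* The hypothesis says exactly that $F$ is $\Phi$-Lipschitzian for

$$\Phi(s)=L^2\big(\sqrt s+M/\sqrt2\big)^2.\tag{5.1}$$

The derivative $\Phi'(s)=L^2(1+M/\sqrt{2s})$ is log-convex and tends to $L^2<1$. Maximizing a quadratic in $\sqrt s$ gives

$$\Phi^*(k)=\frac{L^2M^2k^2}{2(k^2-L^2)},\quad k>L.\tag{5.2}$$

By (2.7),

$$D(\Phi)=\frac{L^2M^2}2\int_1^\infty\frac{dk}{k^2-L^2}=M^2\gamma(L)^2.$$

Apply Theorems 3.2 and 4.3. ∎

*Remark 5.2* We have

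$$\gamma(L)^2=\frac12\Big(L^2+\frac{L^4}3+\frac{L^6}5+\cdots\Big).\tag{5.3}$$

The limit $L/\sqrt2$ of Phu's finite-dimensional constants accounts for the first term only. Thus, for every $L\in(0,1)$, the infinite-dimensional constant is strictly larger than that limit.

**Theorem 5.3** *Let $0<\alpha<1$ and $\theta>0$. If a self-mapping $F$ of a nonempty closed convex subset of $\mathcal H$ satisfies $\|Fx-Fy\|\le\theta\|x-y\|^\alpha$, then*

$$d(F)\le\frac{1-\alpha}{\sqrt{2(1+\alpha)}}\;\alpha^{\frac{\alpha}{2(1-\alpha)}}\;\theta^{\frac1{1-\alpha}}.$$

*If $\mathcal H$ is infinite-dimensional, equality is attained on $\mathcal H$ and on every sufficiently large closed ball.*

*Proof* Take $\Phi(s)=\frac12\theta^2(2s)^\alpha$, whose derivative is log-convex and tends to zero. The supremum defining $\Phi^*(k)$ is attained at $2s=(\alpha\theta^2/k^2)^{1/(1-\alpha)}$, and

$$\Phi^*(k)=\frac{1-\alpha}{2\alpha}\,k^2\Big(\frac{\alpha\theta^2}{k^2}\Big)^{\frac1{1-\alpha}}.$$

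Therefore

$$D(\Phi)=\frac{(1-\alpha)^2}{2\alpha(1+\alpha)}(\alpha\theta^2)^{\frac1{1-\alpha}},$$

and Theorems 3.2 and 4.3 apply. ∎

For example, the exact constant for $\alpha=1/2$ is $\theta^2/\sqrt{24}$.

The iterates of a nearly nonexpansive mapping correspond to $L=1$. Here the size of the domain matters, and we obtain the exact leading coefficient.

**Corollary 5.4** *Let $\delta>4M>0$. Every generalized $(1,M)$-Lipschitzian self-mapping of a nonempty closed convex set of diameter at most $\delta$ satisfies*

$$d(F)\le\frac M2\sqrt{\log\frac{22\delta}M}.$$

*On an infinite-dimensional closed ball of diameter $\delta$, some such mapping satisfies*

$$d(F)\ge\frac M2\sqrt{\log\frac\delta{4M}}.$$

*Proof* For the upper bound, take $\Phi(s)=\min\{(\sqrt s+M/\sqrt2)^2,\delta^2/2\}$. For $k>1$,

$$\Phi^*(k)\le\min\Big\{\delta M,\ \frac{M^2k^2}{2(k^2-1)}\Big\}.$$

Split the last integral in (2.7) at the point $k$ with $1-1/k=M/(4\delta)$. This gives

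$$D(\Phi)\le\frac{M^2}4\Big(1+\log\frac{8\delta}M\Big),$$

and $8e<22$.

For the lower bound, use the gauge (5.1) with $1-L^2=4M/\delta$, and put $R=\delta/2$. By (5.2), the left side of (4.4) is at most

$$L^2R^2+\sqrt2MR+\frac{M^2}{2(1-L^2)}=L^2R^2+\Big(\sqrt2+\frac14\Big)MR\le L^2R^2+2MR=R^2.$$

Thus the extremal mapping preserves $B_R$. By (5.3), $4\gamma(L)^2\ge\sum_{n\ge1}L^{2n}/n=\log(\delta/(4M))$. ∎

## 6 Extended general mixed variational inequalities and resolvent equations

We return to the problems (2.1) and (2.2), and first allow an additive error in their data.

**Theorem 6.1** *Let $h$ be Lipschitz continuous and $\kappa$-strongly monotone, and let $f=g-\rho T$ be generalized $(L,M)$-Lipschitzian with $0<L<\kappa$. Then $h$ is bijective and, for every proper convex lower semicontinuous $\varphi$,*

$$\inf_{u\in\mathcal H}\|h(u)-J_\varphi^\rho f(u)\|\le\inf_{z\in\mathcal H}\|z-fh^{-1}J_\varphi^\rho z\|\le\frac M2\sqrt{\kappa L\log\frac{\kappa+L}{\kappa-L}}.$$

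*If $\mathcal H$ is infinite-dimensional, then for all such $\kappa,L,M$ and every $\rho>0$ there are data for which both inequalities are equalities.*

*Proof* For small $\varepsilon>0$ the mapping $I-\varepsilon h$ is a contraction, so $h$ is bijective. By strong monotonicity, $h^{-1}$ is $\kappa^{-1}$-Lipschitz continuous. For $u=h^{-1}J_\varphi^\rho z$,

$$\|h(u)-J_\varphi^\rho f(u)\|=\|J_\varphi^\rho z-J_\varphi^\rho f(u)\|\le\|z-f(u)\|,$$

which gives the first inequality. The mapping $fh^{-1}J_\varphi^\rho$ is generalized $(L/\kappa,\kappa M)$-Lipschitzian, so Theorem 5.1 gives the second.

For equality, let $F$ be extremal for the pair $(L/\kappa,\kappa M)$. Take $\varphi=0$, $h=\kappa I$, $g=I$ and $T(u)=\rho^{-1}(u-F(\kappa u))$. Both infima then equal $d(F)$. ∎

Next we allow the error in the mapping $S$. Under the hypotheses of [2, Theorem 3.2], the mapping

$$G(u)=u-h(u)+J_\varphi^\rho(g(u)-\rho T(u))\tag{6.1}$$

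is a $\psi$-contraction. Algorithm 4.9 of [2] is based on the equations $u=S^nG(u)$, which are solvable if $S$ fixes the solution of (2.1). Without that assumption we have the following result.

**Theorem 6.2** *Let the mapping $G$ in* (6.1) *be a $\psi$-contraction, where $0<\psi<1$. Let $S:\mathcal H\to\mathcal H$ be nearly uniformly $L$-Lipschitzian with the sequence $\{b_n\}$, and suppose that $L\psi<1$. Then*

$$\inf_{u\in\mathcal H}\|u-S^nG(u)\|\le\frac{b_n}\psi\,\gamma(L\psi),\quad\forall n\ge1.$$

*If $\mathcal H$ is infinite-dimensional and $L\ge1$, then for each prescribed $n$ and $b_n>0$ there are data giving equality for that $n$.*

*Proof* The mapping $S^nG$ is generalized $(L\psi,b_n/\psi)$-Lipschitzian, so Theorem 5.1 gives the estimate.

For equality, identify $\mathcal H$ with the orthogonal sum of $n+1$ copies of an infinite-dimensional Hilbert space $E$. Let $F:E\to E$ be extremal for $(L\psi,b_n/\psi)$, and define

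$$S(x_0,\dots,x_n)=(0,F(x_0/\psi),x_1,\dots,x_{n-1}),\qquad G(x_0,\dots,x_n)=(\psi x_n,0,\dots,0).$$

This $G$ has the form (6.1) with $g=h=I$, $\varphi=0$ and $T=(I-G)/\rho$. For $1\le i\le n$,

$$\|S^ix-S^iy\|^2\le L^2(\|x_0-y_0\|+b_n)^2+\sum_{l=1}^n\|x_l-y_l\|^2\le L^2(\|x-y\|+b_n)^2,$$

and all higher iterates are constant. Thus $S$ is nearly uniformly $L$-Lipschitzian with $b_i=b_n$ for $i\le n$ and $b_i=0$ afterwards. The last coordinate of $S^nG(x)$ is $F(x_n)$. Hence $\|x-S^nG(x)\|\ge d(F)$ for every $x$. ∎

The resolvent dynamical system of [2, Sect. 8] need not reach the residual of Theorem 6.1, even in the plane.

*Example 6.3* Let $\mathcal H=\mathbb C$, regarded as a real space, and let $0<L<1$ and $M>0$. Put

$$\xi=\frac{\sqrt{1-L^2}}L,\qquad r=\frac{L^2M}{2(1-L^2)},\qquad f(z)=(1+i\xi)P_{B_r}z.$$

Then

$$|f(z)-f(z')|\le L^{-1}\min\{|z-z'|,2r\}\le L(|z-z'|+M).$$

For $h=I$, $\varphi=0$ and $g-\rho T=f$, the system with unit rate is $\dot z=f(z)-z$. Its solution $z(t)=re^{i\xi t}$ has the constant residual $LM/(2\sqrt{1-L^2})$. The ratio of this residual to $M\gamma(L)$ tends to infinity as $L\to1$.

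## 7 Summary and conclusion

We have bounded the minimal displacement of a self-mapping of a bounded closed convex set in Hilbert space by an explicit functional of a concave gauge, which may control either distances or the measure of noncompactness. In infinite dimensions, and for gauges with $\Phi'(\infty)<1$, the bound is attained in the first setting when $\Phi'$ is log-convex and in the second when $\Phi(0)=0$. This gives the exact constants for generalized $(L,M)$-Lipschitzian mappings with $L<1$ and for Hölder mappings, and the exact worst-case residuals in Theorems 6.1 and 6.2.

Equality has been established on the whole space and on sufficiently large balls. The exact value on a ball of arbitrary prescribed radius is not determined here. In particular, the gauge $\min\{k^2s,R^2\}$ does not satisfy (2.5), so our results do not settle Goebel's problem for $k$-Lipschitzian self-mappings of the Hilbert ball.

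## References

1. Allen-Zhu, Z.: How to make the gradients small stochastically: even faster convex and nonconvex SGD. Adv. Neural Inf. Process. Syst. **31** (2018)
2. Balooee, J., Cho, Y.J.: Algorithms for solutions of extended general mixed variational inequalities and fixed points. Optim. Lett. **7**, 1929–1955 (2013)
3. Barroso, C.S.: Hölder-contractive mappings, nonlinear extension problem and fixed point free results. arXiv:2207.03057
4. Bravo, M., Cominetti, R., Lee, J.: Minimax-optimal Halpern iterations for Lipschitz maps. arXiv:2601.15996
5. Brézis, H.: Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert. North-Holland, Amsterdam (1973)
6. Browder, F.E.: Nonlinear elliptic boundary value problems. Bull. Am. Math. Soc. **69**, 862–874 (1963)
7. Cromme, L.J., Diener, I.: Fixed point theorems for discontinuous mapping. Math. Program. **51**, 257–267 (1991)
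8. Diakonikolas, J.: Pushing the complexity boundaries of fixed-point equations: adaptation to contraction and controlled expansion. arXiv:2506.17698
9. Furi, M., Martelli, M.: On the minimal displacement of points under α-Lipschitz maps in normed spaces. Boll. Un. Mat. Ital. (4) **9**, 791–799 (1974)
10. Goebel, K.: On the minimal displacement of points under Lipschitzian mappings. Pac. J. Math. **45**, 151–163 (1973)
11. Kakutani, S.: Topological properties of the unit sphere of a Hilbert space. Proc. Imp. Acad. Tokyo **19**, 269–271 (1943)
12. Kirk, W.A.: Hölder continuity and minimal displacement. Numer. Funct. Anal. Optim. **19**, 71–79 (1998)
13. Klee, V.: Stability of the fixed-point property. Colloq. Math. **8**, 43–46 (1961)
14. Lin, P.K., Sternfeld, Y.: Convex sets with the Lipschitz fixed point property are compact. Proc. Am. Math. Soc. **93**, 633–639 (1985)
15. Phu, H.X.: Fixed-point properties of roughly contractive mappings. Z. Anal. Anwend. **22**, 517–528 (2003)
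16. Sahu, D.R.: Fixed points of demicontinuous nearly Lipschitzian mappings in Banach spaces. Comment. Math. Univ. Carolin. **46**, 653–666 (2005)
17. Schoenberg, I.J.: Metric spaces and completely monotone functions. Ann. Math. **39**, 811–841 (1938)
18. Stampacchia, G.: Formes bilinéaires coercitives sur les ensembles convexes. C. R. Acad. Sci. Paris **258**, 4413–4416 (1964)
19. Subag, E.: Following the ground states of full-RSB spherical spin glasses. Commun. Pure Appl. Math. **74**, 1021–1044 (2021)
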